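# The Minimum Moving Distance of Memoryless Broadcast Control for Large-scale Rendezvous

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the moving distance of pseudo-perturbation-based broadcast control (PBC) can be reduced without enlarging the agents' local state. Under PBC, each of $N$ agents in $\mathbb R^n$ draws $K$ fresh random sign vectors at every step and remembers nothing. We consider all control laws with this local state and place no limit on the broadcast signal. The task is rendezvous into a fixed formation within $T\ge N$ steps, for a fixed dimension, a fixed relative accuracy, and uniformly bounded normalized displacements. Let $M=2^{nK}$. If $MT/N\to\infty$ and $M\ln(MT/N)=o(N)$, the minimum expected total distance is
$$(1+o(1))\,\frac{\Gamma N^{3/2}}{\sqrt{2(M-1)\ln(MT/N)}},$$
where $\Gamma$ is an explicit nuclear norm. It is attained by a supervisor that knows the target and broadcasts one label and one vector per step. In contrast, PBC travels $\Omega(N^{3/2}/\sqrt K)$ for every choice of gains. We also find the order of the minimum for all $K$ when $N$ and $T/N$ are large. One bit of memory per agent reduces the distance to at most $N$ within $O(N\ln N)$ steps.

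**Keywords:** Broadcast control; Multi-agent systems; Performance limits; Stochastic control.

## 1 Introduction

Broadcast control (BC) coordinates identical agents through one signal that all of them receive [1]. The agents have no addresses, so the supervisor relies on their random actions to make them behave differently. The price is that the agents travel farther than the task requires.

Ito, Kamal, Yoshimura, and Azuma [2] proposed the PBC law to lower this price. Each agent reports $K$ virtual random actions instead of performing a physical one. They proved that PBC with $K=1$ travels no farther than BC, and that its expected distance is nonincreasing in $K$ for convex quadratic objectives. These comparisons leave open how short the distance could be if the same random variables were used in the best possible way.

We answer this question for the rendezvous task of [2] with a fixed formation and bounded displacements. The main result is a lower bound for every law whose local state is that of PBC, together with a law that matches its leading constant. The two bounds match when $T\ge N$, $MT/N$ is large, and $M\ln(MT/N)$ is small compared with $N$. In this regime the optimal distance decreases exponentially in $K$, whereas PBC cannot go below order $N^{3/2}/\sqrt K$. Table 1 lists the resulting orders.

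**Table 1.** Expected distance per agent for large $N$. The root mean square of the required displacements is $1$. Constants depend on $n$, the accuracy, and the bound on the displacements.

| Control law | Horizon | Distance per agent |
|---|---|---|
| PBC with any gains | any $T$ | $\Omega(\sqrt{N/K})$ |
| Best memoryless law | $T\ge CN$ | $\Theta\big(1+\sqrt{N/(M\ln(MT/N))}\big)$ |
| A law with one bit of memory | $T\ge CN\ln N$ | at most $1$ |

Later work has extended BC to multi-step coverage control [3] and to double integrators [4]. Barel, Manor, and Bruckstein [5] steer the centroid of a memoryless swarm by interrupting unfavorable random moves, an idea related to the law below. We know of no earlier lower bound on the distance that covers all laws with the local state of PBC.

The closest mathematical results concern $\ell_1$ minimization. For $n=K=1$, a supervisor that knew all future signs would essentially be expanding a vector in $T$ random sign vectors at minimum $\ell_1$ cost. Results on random polytopes [6,7] bound this cost by $O(1+\sqrt{N/\ln(T/N)})$. For Gaussian vectors, the sharp value $\sqrt{N/(2\ln(T/N))}$ appears in [8]. Those results assume independent vectors that are all known in advance. Here the decisions are causal, the moves are vector-valued, and the available vectors are dependent indicators whose density $1/M$ may tend to zero.

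Section 2 formulates the problem and bounds the distance of PBC. Section 3 contains the main results, Section 4 evaluates them in an example, and Section 5 concludes. The appendices contain the proofs.

**Notation:** The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality of a set, and $r_+:=\max\{r,0\}$. For arrays $A=(A_1,\dots,A_N)$ of vectors or scalars, we use averages over the agents:
$$\langle A,A'\rangle:=\frac1N\sum_iA_i^{\mathrm T}A_i',\qquad \|A\|_q^q:=\frac1N\sum_i|A_i|^q,\qquad \|A\|_\infty:=\max_i|A_i|.$$
The mean of $A$ is $\bar A$, and $(\Pi A)_i:=A_i-\bar A$. An array is *centered* if $\bar A=0$. Let $\Sigma(A):=N^{-1}\sum_iA_iA_i^{\mathrm T}$, and let $s_j(A)$ be the square roots of its eigenvalues. The normalized nuclear norm $\|A\|_*:=\sum_js_j(A)$ satisfies $\|A\|_2\le\|A\|_*\le\sqrt n\|A\|_2$.

## 2 Problem setting via review of the PBC

### 2.1 Target systems and the minimum-distance problem

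The agents obey
$$x_i(t+1)=x_i(t)+u_i(t)\in\mathbb R^n,\qquad i=1,\dots,N.$$
At each step, agent $i$ draws
$$\phi_i(t)=(\sigma_i^{(1)}(t),\dots,\sigma_i^{(K)}(t))\in\{-1,1\}^{nK}$$
uniformly, independently over $i$ and $t$. We call $\phi_i(t)$ its *label*. There are $M:=2^{nK}$ labels. The set of agents holding a given label is a *class*, which may be empty.

A *memoryless law* has the form
$$u_i(t)=f_u(\phi_i(t),\nu(t),t).\tag{1}$$
The broadcast signal $\nu(t)$ may have any dimension. It may be any measurable function of the task, all positions and labels up to time $t$, and an independent random seed. Thus only the agents are memoryless. As in [2], their local controllers do not use their own positions. By (1), all agents in a class make the same move.

For a target formation $y=(y_1,\dots,y_N)$, the rendezvous objective is
$$J(x):=\frac1{N^2}\sum_{i,j}|x_i-x_j-(y_i-y_j)|^2=2\|\Pi(y-x)\|_2^2.\tag{2}$$
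Let $R(t):=\Pi(y-x(t))$ and $Y:=R(0)$. We fix the unit of length and bound the displacements as follows.

**(c1)** $\|Y\|_2=1$ and $\|Y\|_\infty\le B$.

For a given $\varepsilon\in(0,1)$, the task is to achieve
$$\mathrm E[J(x(T))]\le\varepsilon^2J(x(0)),\quad\text{that is,}\quad \mathrm E\|R(T)\|_2^2\le\varepsilon^2.\tag{3}$$
The cost is the total moving distance used in [2],
$$D(T):=\sum_{t<T}\sum_i|u_i(t)|=N\sum_{t<T}\|u(t)\|_1.$$

**Main problem:** Determine $D_{\mathrm{opt}}$, the infimum of $\mathrm E[D(T)]$ over all memoryless laws that satisfy (3).

Individually addressed agents could complete the task with distance $N\|Y\|_1\le N$.

### 2.2 Review of the PBC law

Given gain sequences $a(t),c(t)>0$, the PBC law [2] is
$$\nu^{(k)}(t)=J(x(t)+c(t)\sigma^{(k)}(t))-J(x(t)),\qquad u_i(t)=-\frac{a(t)}K\sum_{k=1}^K\frac{\nu^{(k)}(t)}{c(t)}\sigma_i^{(k)}(t).\tag{4}$$
It is a memoryless law. We apply it to the quadratic function (2) itself, without the modification outside a large workspace that [2] uses to prove convergence.

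### 2.3 Limitation of the PBC law

Tuning the gains cannot remove the detour of PBC.

**Proposition 1 (Distance of the PBC law).** *Assume (c1). For any $K$, $T$, and gain sequences, if the law (4) for the objective (2) satisfies (3), then*
$$\mathrm E[D(T)]\ge\frac{1-\varepsilon}{9}\,N\sqrt{\frac{nN}{K}}.$$

**Proof.** See Appendix A.

**Remark 1.** PBC therefore needs $K=\Omega(N)$ to keep the distance per agent bounded. Its broadcast signal then has the same order of dimension as a list of individual commands.

## 3 Main results: the minimum distance and a law that attains it

The results are expressed through
$$Q:=\frac{MT}N,\qquad \lambda:=\sqrt{\frac{2(M-1)\ln Q}{N}},\qquad p:=\frac1M,\qquad m:=\frac NM.$$
The sharp estimates require the following condition with a sufficiently large constant $C\ge3$.

**(c2)** $T\ge N$, $Q\ge C$, and $\lambda\le1/C$.

Under (c2), we have
$$T=Qm,\qquad M\le Q,\qquad m\lambda^2=2(1-p)\ln Q\in[\ln Q,\,2\ln Q],\qquad m\ge C^2.\tag{5}$$

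### 3.1 Overview of the label-selective law

PBC averages the $K$ virtual actions. The law below reads them together as a temporary address. The supervisor broadcasts a label $\ell$ and a vector $v\in\mathbb R^n$, and each local controller applies
$$u_i(t)=\begin{cases}v&(\phi_i(t)=\ell),\\0&(\text{otherwise}).\end{cases}\tag{6}$$

Informally, the horizon offers $MT$ random classes, and about $N$ of them suffice to place the agents. The supervisor can therefore use only the best fraction $1/Q$. In such a class, agents that need to move in a chosen direction are overrepresented by a relative amount of about $\lambda$.

To define the law, let $Z$ be a centered array of desired displacements, and fix $\eta\in(0,1/4]$. Write its singular value decomposition as
$$Z_i=\sum_js_jw_{j,i}d_j,$$
where $s_j=s_j(Z)>0$, the vectors $d_j\in\mathbb R^n$ are orthonormal, and each scalar array $w_j$ is centered with $\|w_j\|_2=1$. Put $\rho:=(1-\eta)\lambda$ and $T_0:=\lfloor T/(2n)\rfloor$.

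For each $j$ with $s_j>\eta$ and each sign $\varsigma\in\{-1,1\}$, the law runs one phase of $T_0$ steps. In this phase, define
$$L(S):=\prod_{i=1}^N\Big(1+\varsigma\rho w_{j,i}\frac{1_{\{i\in S\}}-p}{1-p}\Big),\qquad S\subset\{1,\dots,N\}.\tag{7}$$
Each step proceeds as follows.

1. Each class $S$ with $L(S)\le Q$ is marked with probability $L(S)/(4Q)$, using independent coins.
2. If exactly one class is marked, the supervisor broadcasts its label and the vector $v=\varsigma\alpha d_j$. Otherwise it broadcasts $v=0$.

Here $\alpha:=s_j/(2T_0\pi p\rho)$, where $\pi$ is the probability that exactly one class is marked in a step of this phase. No agent moves after the last phase.

The marking rule is rejection sampling, used in a similar way in channel simulation [9]. The agents transmit the same information as under PBC. The supervisor, however, uses the desired displacements and not merely $K+1$ values of $J$.

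### 3.2 Theoretical analysis: the lower bound and its attainment

We first bound the distance of every memoryless law.

**Theorem 2 (Lower bound).** *For every $n$, $B\ge1$, and $\delta\in(0,1)$, there is $C$ such that the following holds under (c2). Let $W$ be a centered array with $\|W\|_\infty\le B$ and $\Sigma(W)\preceq I_n$. Then every memoryless law satisfies*
$$(1+\delta)\frac{\lambda}{N}\mathrm E[D(T)]\ge(1-\delta)\langle W,R(0)\rangle-(\|W\|_2+\delta)\,\mathrm E\|R(T)\|_2.\tag{8}$$

**Proof.** See Appendix B.

**Remark 2.** A union bound over all classes gives $\ln(MT)$ in place of $\ln(MT/N)$. This loses the leading constant when $Q$ is a fixed power of $N$, and it loses the order when $Q=N^{o(1)}$. The proof instead uses a potential function that limits the benefit of each exceptionally good class.

The label-selective law matches this bound.

**Theorem 3 (Performance of the label-selective law).** *For every $n$, $B\ge1$, and $\delta\in(0,1)$, there are $\eta$ and $C$ such that the following holds under (c2). For every centered $Z$ with $\|Z\|_\infty\le B$, the law of Section 3.1 satisfies*
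$$\mathrm E\|x(T)-x(0)-Z\|_2^2\le\delta^2,\qquad \mathrm E[D(T)]\le(1+\delta)\frac{N\|Z\|_*}{\lambda}.$$
*The supervisor's coins can be fixed in advance while preserving both bounds.*

**Proof.** See Appendix C.

To combine the two theorems, let $\tau>0$ solve $\sum_j\min\{s_j(Y),\tau\}^2=\varepsilon^2$, and define
$$\Gamma:=\sum_{j=1}^n(s_j(Y)-\tau)_+.$$
This is the usual soft thresholding of singular values. Appendix D verifies that
$$\Gamma=\min\{\|Z\|_*:\|Y-Z\|_2\le\varepsilon\},\qquad 1-\varepsilon\le\Gamma\le\sqrt n(1-\varepsilon).\tag{9}$$

**Theorem 4 (Minimum moving distance).** *For every $n$, $B\ge1$, and $\varepsilon,\delta\in(0,1)$, there is $C$ such that (c1) and (c2) imply*
$$1-\delta\le D_{\mathrm{opt}}\cdot\frac{\sqrt{2(2^{nK}-1)\ln(2^{nK}T/N)}}{\Gamma N^{3/2}}\le1+\delta.$$

**Proof.** See Appendix D.

**Remark 3.** The constant $C$ does not depend on $K$, so $K$ may grow with $N$. By Proposition 1 and (9), under (c1) and (c2) any PBC law that achieves (3) exceeds the minimum by a factor of at least
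$$\frac1{9(1+\delta)}\sqrt{\frac{2(2^{nK}-1)\ln Q}{K}}.$$
On the other hand, no increase in broadcast bandwidth improves on the law (6) to leading order.

**Remark 4.** Theorem 4 also holds for the assignment objective $\sum_i|x_i-y_i|^2$ with fixed targets and $\bar y=\bar x(0)$. Indeed, $\|R(T)\|_2\le\|y-x(T)\|_2$, and Theorem 3 controls the error without centering.

### 3.3 Theoretical analysis: effects of multiple actions and memory

The next theorem removes the restriction on $\lambda$, at the cost of a constant factor.

**Theorem 5 (Order of the minimum for all $K$).** *For every $n$, $B\ge1$, and $\varepsilon\in(0,1)$, there is $C$ such that the following holds. If (c1) holds, $N\ge C$, and $T\ge CN$, then for every $K\ge1$,*
$$C^{-1}N(1+1/\lambda)\le D_{\mathrm{opt}}\le CN(1+1/\lambda).$$

**Proof.** See Appendix E.

**Remark 5.** Within this range, suppose that $T$ is at most a fixed power of $N$. Then $D_{\mathrm{opt}}=O(N)$ exactly when $2^{nK}=\Omega(N/\ln N)$. Hence logarithmically many virtual actions suffice, where PBC needs linearly many. If $K$ is fixed instead, $D_{\mathrm{opt}}=O(N)$ holds exactly when $T=e^{\Omega(N)}$.

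The lower bound depends on the absence of memory, and a single bit is enough to avoid it. The construction uses the classical random splitting of contention-resolution protocols [10].

**Proposition 6 (One bit of memory).** *Assume (c1), and let each agent keep one bit between steps. If $T\ge\varepsilon^{-2}N(4+\log_MN)$, there is a broadcast law with identical local controllers that satisfies (3) and has $D(T)\le N$ on every sample path.*

**Proof.** See Appendix F.

## 4 Example

This section evaluates the formulas above; it does not report simulations. Let $n=2$ and $T=N^2$. The agents start equally spaced on the unit circle and must gather, so $y=0$. This objective is invariant under permutations of the agents.

Here $s_1(Y)=s_2(Y)=1/\sqrt2$ and $\Gamma=\sqrt2(1-\varepsilon)$. Straight radial motion achieves (3) with distance $(1-\varepsilon)N$. In the regime of Theorem 4, the optimal detour factor is
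$$\frac{D_{\mathrm{opt}}}{(1-\varepsilon)N}\sim\sqrt{\frac{N}{(4^K-1)\ln(4^KN)}}.$$

**Table 2.** Detour factors as $N\to\infty$. The last entry follows from Theorem 5.

| Virtual actions | Lower bound for PBC | Best memoryless law |
|---|---|---|
| $K=1$ | $\frac19\sqrt{2N}$ | $\sim\sqrt{N/(3\ln N)}$ |
| $K=\frac14\log_2N$ | $\frac19\sqrt{8N/\log_2N}$ | $\sim N^{1/4}\sqrt{2/(3\ln N)}$ |
| $K=\frac12\log_2N$ | $\frac29\sqrt{N/\log_2N}$ | $\Theta(1)$ |

If the agents start on a line with the same root mean square spread and satisfy (c1), then $\Gamma=1-\varepsilon$. In the regime of Theorem 4, gathering from the line is thus cheaper by a factor of $\sqrt2$, although the initial values of $J$ coincide.

## 5 Conclusion

We found the minimum moving distance for rendezvous into a fixed formation when the agents have only the local state of PBC. Theorem 4 gives its leading constant under (c1) and (c2), and Theorem 5 gives its order for all $K$ when $N$ and $T/N$ are large. Propositions 1 and 6 show that PBC is far from this minimum in the regime of Theorem 4, and that one bit of memory removes the detour in $O(N\ln N)$ steps.

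Horizons shorter than $N$ and the leading constant for $\lambda$ of order one remain open. So do tasks such as coverage, in which agents may exchange their targets.

## Appendix A. Proof of Proposition 1

Condition on $x(t)$ and omit the time index. Let $g$ and $\mathsf H$ be the Euclidean gradient and Hessian of $J$. Then (4) gives
$$u=f-\frac{ac}{2K}\sum_k(\sigma^{(k)\mathrm T}\mathsf H\sigma^{(k)})\sigma^{(k)},\qquad f:=-\frac aK\sum_k(g^{\mathrm T}\sigma^{(k)})\sigma^{(k)}.$$
Reversing all signs preserves $f$ and negates the other term. Hence $\mathrm E[u]=-ag$, and $\mathrm E|u_{i,l}|\ge\mathrm E|f_{i,l}|$ for each coordinate $l$.

The variable $f_{i,l}$ is a polynomial of degree at most two in independent uniform signs. Bonami's lemma [11, Section 9.1] gives $\mathrm Ef_{i,l}^4\le81(\mathrm Ef_{i,l}^2)^2$. Hölder's inequality then yields $\mathrm E|f_{i,l}|\ge(\mathrm Ef_{i,l}^2)^{1/2}/9$. Moreover,
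$$\mathrm Ef_{i,l}^2=\frac{a^2}K\big(N\|g\|_2^2+(K-1)g_{i,l}^2\big)\ge\frac{a^2N\|g\|_2^2}K.$$
Since $|u_i|\ge n^{-1/2}\sum_l|u_{i,l}|$, we obtain
$$\mathrm E\big[\|u(t)\|_1\mid x(t)\big]\ge\frac19\sqrt{\frac{nN}K}\,\big\|\mathrm E[u(t)\mid x(t)]\big\|_2.$$
Take expectations, sum over $t$, and apply the triangle inequality. The claim follows because
$$\|\mathrm E[x(T)-x(0)]\|_2\ge\|Y-\mathrm E[R(T)]\|_2\ge1-\varepsilon.\qquad\square$$

## Appendix B. Proof of Theorem 2

We use Chernoff's binomial bounds and two standard inequalities [12]. Let $\xi_i$ be independent centered real variables with $|\xi_i|\le b$ and $\sum_i\mathrm E\xi_i^2\le v$. The inequalities of Bernstein and Rosenthal state that, for $r>0$ and $q\ge2$,
$$\Pr\Big\{\sum_i\xi_i>r\Big\}\le\exp\Big(-\frac{r^2}{2(v+br/3)}\Big),\qquad \mathrm E\Big|\sum_i\xi_i\Big|^q\le C_q\Big(v^{q/2}+\sum_i\mathrm E|\xi_i|^q\Big).$$

Choose $0<\eta\le\min\{\delta,1/4\}$ such that $(1+\eta)\theta\le1+\delta$, where
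$$\theta:=\frac{(1+\eta)(1+2\eta)}{1-\eta}.$$
Put $\Lambda:=(1+\eta)\theta\lambda$. The positive constants $C_1$ and $c_1$ below depend only on $n$, $B$, and $\eta$, and may change from line to line.

For centered $R$, define
$$\mathcal G:=\{G:\|G\|_2\le1,\ \|G\|_\infty\le4\},\qquad U(R):=\max_{G\in\mathcal G}\langle G,R\rangle,$$
$$V(R):=|\langle W,R\rangle|+\eta U(R).$$
Norms of the type $U$ arise in the study of random sign sums [13]. We adjust a subgradient of $V$ until no available move is profitable, as is done with price systems under transaction costs [14].

**Lemma 7 (One step).** *If (c2) holds with $C$ large enough, then every fixed centered $R$ satisfies*
$$\mathrm E\Big[\inf_u\{V(R-\Pi u)+\Lambda\|u\|_1\}\Big]\ge(1-\delta/T)V(R).$$
*The expectation is over one draw of the labels, and $u$ ranges over the arrays that are constant on each class.*

**Proof.** *Step 1: a bounded subgradient.* Let $G$ attain $U(R)$. The origin is strictly feasible for $\mathcal G$, so the Karush–Kuhn–Tucker conditions give $R_i=(\mu+\mu_i)G_i$ with $\mu,\mu_i\ge0$. Here $\mu_i=0$ if $|G_i|<4$, and $\mu=0$ if $\|G\|_2<1$. Let $I:=\{i:|G_i|\le2\}$. Then
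$$|I|\ge\tfrac34N,\qquad R_i=\mu G_i\ \ (i\in I),\qquad \mu=\mu\|G\|_2^2\le U(R).\tag{B.1}$$
Choose $\varsigma\in\{-1,1\}$ with $\varsigma\langle W,R\rangle\ge0$, and set $F:=\varsigma W+\eta\Pi G$. This array is centered, and it satisfies $\langle F,R\rangle=V(R)$ and $\|F\|_\infty\le B+2$. For every unit vector $z$, we also have $\|z^{\mathrm T}F\|_2\le1+\eta$.

*Step 2: class averages.* A class $S$ contains each agent independently with probability $p$. Let
$$X_S:=\frac1m\sum_{i\in S}F_i=\frac1m\sum_i(1_{\{i\in S\}}-p)F_i,\qquad r_0:=\frac\eta{B+12}.$$
For $0<r\le r_0$ we have $(B+2)r/3\le(1-p)\eta$. Bernstein's inequality therefore gives
$$\Pr\{z^{\mathrm T}X_S>r\}\le\exp\Big(-\frac{mr^2}{2(1-p)(1+2\eta)^2}\Big).$$
Take a finite set of unit vectors $z$ such that $|X|\le(1+\eta)\max_zz^{\mathrm T}X$ for all $X\in\mathbb R^n$. A union bound and (5) yield
$$\Pr\{|X_S|>r\}\le C_1Q^{-(r/((1-\eta)\theta\lambda))^2}\le C_1e^{-c_1mr^2}\qquad(0<r\le r_0).\tag{B.2}$$

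Let $\mathcal A$ be the event that every class satisfies
$$(1-\eta)m\le|S|\le2m,\qquad |S\cap I|\ge m/2,\qquad |X_S|\le r_0.$$
By (B.2) and Chernoff's bounds, $\Pr(\mathcal A^c)\le C_1Me^{-c_1m}$. Since $TM\le Q^2m\le me^{2\lambda^2m}$ by (5), a sufficiently large $C$ ensures
$$T\Pr(\mathcal A^c)\le C_1me^{(2\lambda^2-c_1)m}\le\delta/2.\tag{B.3}$$

We now work on $\mathcal A$. Let $P$ be the orthogonal projection that replaces each entry of an array by its average over the class. Put $A:=PF$. For $i\in S$ we have $|A_i|\le|X_S|/(1-\eta)\le\eta/6$. Define the excess
$$\Delta_i:=(1-\Lambda/|A_i|)_+A_i,$$
with $\Delta_i=0$ if $A_i=0$. Then $\|A-\Delta\|_\infty\le\Lambda$.

Write $\Delta_S$ for the value of $\Delta$ on $S$. If $\mathcal A$ holds and $|\Delta_S|>\theta\lambda\zeta$ for some $\zeta\ge0$, then
$$(1-\eta)\theta\lambda(1+\eta+\zeta)<|X_S|\le r_0.$$
Either this event is empty or (B.2) applies. In both cases its probability is at most
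$$C_1Q^{-(1+\eta+\zeta)^2}\le C_1Q^{-(1+\eta)^2}e^{-\zeta}.$$
Integrating over $\zeta$ and using $|S|/N\le2/M$ gives
$$\mathrm E\big[1_{\mathcal A}\|\Delta\|_q^q\big]\le C_1\lambda^qQ^{-(1+\eta)^2}\qquad(1\le q\le2).\tag{B.4}$$

*Step 3: removing the excess.* Set
$$h:=A-\frac{\Lambda}{\Lambda+|\bar\Delta|}(A-\Pi\Delta)=\Pi\Delta+\frac{|\bar\Delta|}{\Lambda+|\bar\Delta|}(A-\Pi\Delta).$$
The array $h$ is centered and constant on classes. Because $\|A-\Pi\Delta\|_\infty\le\Lambda+|\bar\Delta|$, we have $|h_i|\le|\Delta_i|+2|\bar\Delta|$. Consequently,
$$\|A-h\|_\infty\le\Lambda,\qquad \|h\|_q\le3\|\Delta\|_q\quad(1\le q\le\infty).\tag{B.5}$$

We place this correction on the agents in $I$:
$$H_i:=\frac{|S|}{\eta|S\cap I|}h_i\quad(i\in S\cap I),\qquad H_i:=0\quad(i\notin I).$$
Then $H$ is centered and $\eta PH=h$. Since $|S|/|S\cap I|\le4$ and $\|h\|_\infty\le\eta/2$, we also have $\|H\|_\infty\le2$ and $\|H\|_2^2\le4\|h\|_2^2/\eta^2$.

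Let $\bar G_I$ be the average of $G$ over $I$. For $i\in S$, define
$$g_i:=\frac1{|S\cap I|}\sum_{k\in S\cap I}(G_k-\bar G_I)=\frac1{|S\cap I|}\sum_{k\in I}(1_{\{k\in S\}}-p)(G_k-\bar G_I).$$
As $h$ is centered, $\langle G,H\rangle=\langle g,h\rangle/\eta$.

Apply Rosenthal's inequality with $q:=(1+\eta)/\eta$ to each coordinate of the last sum. Each summand has second moment at most $16p$ and $q$-th absolute moment at most $4^qp$. Since $|S\cap I|\ge m/2$ on $\mathcal A$, this gives
$$\mathrm E\big[1_{\mathcal A}\|g\|_q^q\big]\le C_1m^{-q/2}.$$
Hölder's inequality with exponents $q$ and $1+\eta$, together with (B.4) and (B.5), yields
$$\mathrm E\big[1_{\mathcal A}|\langle G,H\rangle|\big]\le C_1m^{-1/2}\lambda Q^{-1-\eta}.$$
Put $\gamma:=2|\langle G,H\rangle|+\|H\|_2^2$. Using (B.4) with exponent $2$ and then (5), we obtain, for sufficiently large $C$,
$$\mathrm E[1_{\mathcal A}\gamma]\le C_1(m^{-1/2}\lambda+\lambda^2)Q^{-1-\eta}\le\frac{C_1Q^{-\eta}\ln Q}{T}\le\frac\delta{4T}.\tag{B.6}$$

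*Step 4: comparison with an arbitrary move.* The array $G':=(G-H)/(1+\gamma)$ belongs to $\mathcal G$. Indeed, $\|G-H\|_2^2\le1+\gamma$, and $H$ changes only entries with $|G_i|\le2$, each by at most $2$. Hence
$$F':=\frac{F-\eta H}{1+\gamma}=\frac{\varsigma W}{1+\gamma}+\eta\Pi G'$$
satisfies $\langle F',R'\rangle\le V(R')$ for every centered $R'$.

Moreover, $F'$ is centered and $PF'=(A-h)/(1+\gamma)$. For any $u$ that is constant on classes, (B.5) gives
$$\langle F',\Pi u\rangle=\langle PF',u\rangle\le\Lambda\|u\|_1.$$
By (B.1), we have $\langle H,R\rangle=\mu\langle H,G\rangle$ and $\eta\mu\le V(R)$. Therefore, on $\mathcal A$,
$$V(R-\Pi u)+\Lambda\|u\|_1\ge\langle F',R\rangle=\frac{V(R)-\eta\mu\langle G,H\rangle}{1+\gamma}\ge\frac{1-\gamma/2}{1+\gamma}V(R)\ge(1-2\gamma)V(R).$$
Outside $\mathcal A$, the left-hand side is nonnegative. Taking expectations and using (B.3) and (B.6) proves the lemma. $\square$

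To prove the theorem, we may assume $\mathrm E[D(T)]<\infty$. The array $R(t)$ is independent of the labels at time $t$. Also, $R(t+1)=R(t)-\Pi u(t)$, where $u(t)$ is constant on classes. Applying Lemma 7 conditionally on $R(t)$ gives
$$\mathrm E[V(R(t+1))]+\Lambda\,\mathrm E\|u(t)\|_1\ge(1-\delta/T)\,\mathrm E[V(R(t))].$$
Iterating and using $(1-\delta/T)^T\ge1-\delta$ yields
$$\mathrm E[V(R(T))]+\frac\Lambda N\mathrm E[D(T)]\ge(1-\delta)V(R(0)).$$
Now (8) follows from $\Lambda\le(1+\delta)\lambda$ and $\langle W,R\rangle\le V(R)\le(\|W\|_2+\delta)\|R\|_2$. $\square$

## Appendix C. Proof of Theorem 3

Every retained direction has $s_j\le B$ and $\|w_j\|_\infty\le B/\eta$. Given $\eta$, take $C$ so large that
$$\rho B/\eta\le\eta,\qquad Q^{-\eta^3}\le\tfrac14,\qquad \sqrt{2/m}\le\eta,\qquad T_0\ge\frac T{4n}.$$
Fix a phase and write $w:=\varsigma w_j$. Let $P_0$ be the distribution of a class, and set $P_1(S):=L(S)P_0(S)$. Under $P_1$, agent $i$ belongs to $S$ independently with probability $p_i:=p(1+\rho w_i)$.

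*Step 1: the probability of a move.* Write (7) as $L=\prod_i(1+\xi_i)$. Under $P_0$, the $\xi_i$ are independent and centered, with
$$|\xi_i|\le\eta,\qquad \sum_i\mathrm E_0\xi_i^2=\frac{m\rho^2}{1-p}=2(1-\eta)^2\ln Q.$$
For $|\xi|\le\eta$, Taylor's theorem gives
$$(1+\xi)^{1+\eta}\le1+(1+\eta)\xi+\frac{\eta(1+\eta)}{2(1-\eta)}\xi^2.$$
Thus $\mathrm E_0[L^{1+\eta}]\le Q^{\eta-\eta^3}$, and
$$P_1\{L>Q\}\le Q^{-\eta}\mathrm E_0[L^{1+\eta}]\le\tfrac14.$$

For classes $S$ and $S'$ with different labels, the indicators $1_{\{i\in S\}}$ and $1_{\{i\in S'\}}$ have covariance $-p^2$. Independence across agents gives
$$\mathrm E[L(S)L(S')]=\prod_i\Big(1-\frac{p^2\rho^2w_i^2}{(1-p)^2}\Big)\le1.$$
Let $X$ be the number of marked classes, and put $\kappa:=M/(4Q)=N/(4T)\le1/4$. The last two estimates imply $\mathrm E[X]\ge3\kappa/4$ and $\mathrm E[X(X-1)]\le\kappa^2$. Hence
$$\pi\ge\mathrm E[X]-\mathrm E[X(X-1)]\ge\frac\kappa2,\qquad T_0\pi\ge\frac N{32n}.\tag{C.1}$$

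*Step 2: the selected class.* A given set $S$ is selected with probability at most $\kappa P_1(S)$. Conditionally on a selection, the selected class therefore has a density $f\in[0,2]$ with respect to $P_1$. It contains agent $i$ with probability $p_i+\beta_i$, where
$$\beta_i:=\mathrm E_1[(f-1)(1_{\{i\in S\}}-p_i)].$$
Bessel's inequality gives
$$\sum_i\frac{\beta_i^2}{p_i(1-p_i)}\le\mathrm E_1[(f-1)^2]\le1.$$
Since $p_i\le2p$, we have $\|\beta\|_2\le p\sqrt{2/m}$. As $w$ is centered, the conditional expected size of the selected class is at most $(1+\eta)pN$.

*Step 3: distance and error.* The expected distance in the phase is at most
$$T_0\pi\alpha(1+\eta)pN=\frac{(1+\eta)Ns_j}{2\rho}.$$
Summing over the phases gives
$$\mathrm E[D(T)]\le\frac{1+\eta}{1-\eta}\,\frac{N\|Z\|_*}{\lambda}.\tag{C.2}$$

The expected displacement of agent $i$ in the phase is
$$T_0\pi\varsigma\alpha(p_i+\beta_i)d_j=\frac{s_j}2\Big(\frac\varsigma\rho+w_{j,i}+\frac{\varsigma\beta_i}{p\rho}\Big)d_j.$$
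The terms $\varsigma/\rho$ cancel between the two phases of direction $j$. Since $m\rho^2\ge\frac12\ln Q$, the term containing $\beta$ has norm at most $B/\sqrt{\ln Q}$. The omitted directions have total norm at most $\sqrt n\,\eta$. Therefore,
$$\|\mathrm E[x(T)-x(0)]-Z\|_2\le\sqrt n\,\eta+\frac{2nB}{\sqrt{\ln Q}}.$$

The moves at different times are independent. By (C.1), one phase contributes at most
$$T_0\pi\alpha^2\cdot2p=\frac{s_j^2}{2T_0\pi p\rho^2}\le\frac{32nB^2}{\ln Q}$$
to $\mathrm E\|x(T)-\mathrm E[x(T)]\|_2^2$. Adding the squared bias and enlarging $C$ gives
$$\mathrm E\|x(T)-x(0)-Z\|_2^2\le2n\eta^2+\frac{72n^2B^2}{\ln Q}\le3n\eta^2.\tag{C.3}$$

*Step 4: fixing the coins.* The case $Z=0$ is trivial. Otherwise, realize the coins through an array $\omega$ of uniform variables independent of the labels, and apply Markov's inequality to the expectations given $\omega$.

The conditional distance exceeds $1+\eta$ times the bound (C.2) with probability at most $1/(1+\eta)$. By (C.3), the conditional squared error exceeds $6n\eta$ with probability at most $\eta/2$. These probabilities sum to less than one, so some $\omega$ avoids both events. It remains to choose $\eta$ with $(1+\eta)^2/(1-\eta)\le1+\delta$ and $6n\eta\le\delta^2$. $\square$

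## Appendix D. Proof of Theorem 4

Let $s_j:=s_j(Y)$, and let $d_j$ be corresponding orthonormal eigenvectors of $\Sigma(Y)$. Define the centered arrays
$$Z_i:=\sum_{j:\,s_j>\tau}(1-\tau/s_j)d_jd_j^{\mathrm T}Y_i,\qquad W:=(Y-Z)/\tau.$$
Their singular values are $(s_j-\tau)_+$ and $\min\{1,s_j/\tau\}$, respectively. Since $\varepsilon^2\le n\tau^2$, we have
$$\|Z\|_*=\Gamma,\qquad \|Y-Z\|_2=\varepsilon,\qquad \|Z\|_\infty\le B,\qquad \Sigma(W)\preceq I_n,\qquad \|W\|_\infty\le\frac{B\sqrt n}\varepsilon.$$
Furthermore, $\langle W,Z\rangle=\Gamma$, so
$$\Gamma+\varepsilon\|W\|_2=\langle W,Y\rangle\le\sqrt n.\tag{D.1}$$

If $\|Y-Z'\|_2\le\varepsilon$, the duality of the nuclear and operator norms gives
$$\|Z'\|_*\ge\langle W,Z'\rangle\ge\langle W,Y\rangle-\varepsilon\|W\|_2=\Gamma.$$
This proves the equality in (9). The two inequalities follow from $\|Z\|_*\ge\|Z\|_2\ge1-\varepsilon$ and from the choice $Z'=(1-\varepsilon)Y$.

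Let $0<\delta'<\varepsilon$. Apply Theorem 2 to $W$, with $B\sqrt n/\varepsilon$ and $\delta'$ in place of $B$ and $\delta$. By (3) and (D.1),
$$(1+\delta')\frac\lambda ND_{\mathrm{opt}}\ge\Gamma-\delta'(\sqrt n+1).$$

For the upper bound, put $Z':=Z+(\delta'/\varepsilon)(Y-Z)$. This centered array satisfies
$$\|Z'\|_\infty\le B,\qquad \|Y-Z'\|_2=\varepsilon-\delta',\qquad \|Z'\|_*\le\Gamma+\sqrt n\,\delta'.$$
Apply Theorem 3 to $Z'$ with accuracy $\delta'$. Minkowski's inequality shows that the resulting law satisfies (3), so
$$\frac\lambda ND_{\mathrm{opt}}\le(1+\delta')(\Gamma+\sqrt n\,\delta').$$
Since $\Gamma\ge1-\varepsilon$, a sufficiently small $\delta'$ gives the claim. $\square$

## Appendix E. Proof of Theorem 5

Let $C_0$ be the constant of Theorem 4 for $\delta=1/2$, and take $C\ge C_0$. If $\lambda\le1/C_0$, the claim follows from Theorem 4 and (9). Suppose that $\lambda>1/C_0$. It then suffices to show $D_{\mathrm{opt}}=\Theta(N)$.

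Every law that satisfies (3) has
$$\frac{\mathrm E[D(T)]}N\ge\mathrm E\|x(T)-x(0)\|_1\ge\frac{\mathrm E\langle Y,Y-R(T)\rangle}{B}\ge\frac{1-\varepsilon}B.$$

For the upper bound, note that Appendices B–D use only that the labels are uniform on $M\ge2$ values. A law may ignore some label bits and stop early. It can therefore simulate any pair $(M',T')$ in which $2\le M'\le M$ is a power of two and $T'\le T$. Let $\lambda'$ be the value of $\lambda$ for such a pair.

At $(M',T')=(2,\lceil C_0N\rceil)$, we have $\lambda'^2\le2\ln(2C_0+2)/N\le C_0^{-2}$ for large $N$. Pass from this pair to $(M,T)$ by steps that either double $M'$ or increase $T'$ by one. Each step multiplies $\lambda'^2$ by at most $6$. Some intermediate pair thus satisfies
$$\frac1{\sqrt6\,C_0}\le\lambda'\le\frac1{C_0}.$$
Theorem 4 applies to this pair and gives $D_{\mathrm{opt}}\le\frac32\sqrt{6n}\,C_0N$. $\square$

## Appendix F. Proof of Proposition 6

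All bits start at $0$. The supervisor uses two commands.

- **Test $\ell$:** every agent whose current label differs from $\ell$ sets its bit to $1$. No agent moves.
- **Move $v$:** every agent with bit $0$ moves by $v$. All bits are then reset to $0$.

The supervisor treats $i=1,\dots,N$ in turn. It tests the current label of agent $i$ until no other agent has bit $0$, which it can determine from the reported labels. It then commands the move $Y_i$. Each agent moves at most once, so $D(T)\le N\|Y\|_1\le N$.

Isolating one agent takes more than $k$ tests with probability at most $\min\{1,NM^{-k}\}$. Summing over $k\ge0$ bounds the expected number of tests by $3+\log_MN$. The expected duration of the whole procedure is therefore at most $N(4+\log_MN)$.

By Markov's inequality, the procedure is unfinished at time $T$ with probability at most $\varepsilon^2$. We have $\|R(T)\|_2\le\|Y\|_2=1$ in that case and $R(T)=0$ otherwise, which gives (3). $\square$

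## References

[1] S. Azuma, R. Yoshimura, and T. Sugie. Broadcast control of multi-agent systems. *Automatica*, 49(8):2307–2316, 2013.

[2] Y. Ito, M. A. S. Kamal, T. Yoshimura, and S. Azuma. Pseudo-perturbation-based broadcast control of multi-agent systems. arXiv:1805.07846, 2018.

[3] S. Darmaraju, M. A. S. Kamal, M. Shanmugavel, and C. P. Tan. Coverage control of mobile agents using multi-step broadcast control. *Robotica*, 2022.

[4] Y. Fujishima, S. Azuma, R. Ariizumi, and T. Asai. Broadcast control of multi-agent systems with double-integrator vehicles. *Transactions of the Institute of Systems, Control and Information Engineers*, 37(5):138–148, 2024.

[5] A. Barel, R. Manor, and A. M. Bruckstein. On steering swarms. arXiv:1902.00385, 2019.

[6] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195(2):491–523, 2005.

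[7] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, and H. Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258, 2019.

[8] G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. arXiv:2111.05987, 2021.

[9] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1):438–449, 2010.

[10] J. I. Capetanakis. Tree algorithms for packet broadcast channels. *IEEE Transactions on Information Theory*, 25(5):505–515, 1979.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[13] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109(2):517–522, 1990.

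[14] E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory*, 66(1):178–197, 1995.
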